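\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{A Conservation Law for Observational Robustness\\ in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lexicographic approaches to robust Reinforcement Learning give up $\epsilon$ of the optimal return in exchange for robustness to observation noise. We ask how much robustness this tolerance can buy, and answer the question for smooth MDPs with finitely many actions under small zero-mean noise. The noise disadvantage obeys a conservation law: to leading order, it has the same mass in each region for all near-optimal policies, and this mass is set by the kinks of the optimal value function. An agent can therefore become more robust by visiting the kinks less often, but not by smoothing its policy across them, and robust synthesis reduces to a constrained MDP. For generic models we then find the exact exchange rate. A tolerance $\epsilon$ removes $\sigma^2\Lambda\sqrt{2\epsilon}$ of regret at noise level $\sigma$, for an explicit constant $\Lambda$, and a deterministic policy attains this. Lexicographically Robust Policy Gradient with a narrow design kernel obtains a vanishing fraction of that gain, and no method can guarantee it if the noise variance is slightly uncertain.
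\end{abstract}

\section{Introduction}
Suppose a controller is trained on exact states and deployed with noisy sensors. Its optimal policy switches abruptly between actions, and the noise does its damage near the switches. A common remedy is to sacrifice some return and make the switches gradual. A short calculation casts doubt on this remedy. Let the state $x$ be a real number, with locally unit density, and let action $1$ be better than action $0$ by the amount $x$. A gradual policy plays $1$ when the observation exceeds a random threshold $Z$, and loses $\frac12\mathbb E Z^2$. Independent zero-mean noise of variance $\sigma^2$ raises this loss by $\frac12\sigma^2$, \emph{whatever the law of $Z$}. Smoothing spreads the damage and leaves its total unchanged, much like the waterbed effect in linear control. We show that this persists in any dimension, with dynamics, and for arbitrary near-optimal policies, and we determine what a tolerance on the return can buy instead.

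\paragraph{Lexicographic Robustness} \citet{jarne} define the \emph{robustness regret} of a policy as the return it loses when its observations are disturbed, and pose the problem of minimising it among $\epsilon$-optimal policies. Since the true noise is unknown, their algorithm, Lexicographically Robust Policy Gradient (LRPG), uses lexicographic RL \citep{skalse} to minimise a proxy: the change in the policy under a design noise. Their guarantees concern the return and the proxy. They do not say how small the regret can be made, or how small LRPG makes it.

\paragraph{Previous Work} \emph{Upper bounds} on the loss from perturbed observations in terms of policy smoothness are given by \citet{russo}, \citet{zhang} and \citet{bukharin}. The last of these yields $\epsilon$-optimal policies that lose $O(\sigma/\epsilon)$ under perturbations of size $\sigma$ in Lipschitz MDPs. \citet{bozkurt} bound the sub-optimality of certainty equivalent policies, linearly in the estimation error for Lipschitz models. These results need less regularity than ours and cover more disturbances, but they give no lower bounds over near-optimal policies, and their slack exceeds the entire regret in our setting. \citet{boucher} study the same regret empirically under entropy regularisation.

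\emph{Asymptotic expansions} are known for related static problems. Small-variance expansions for measurement error go back at least to \citet{chesher}, and \citet{samworth} expresses excess classification risk as an integral over the decision boundary. \citet{trillos} show that a weak adversary moves the optimal boundary of a binary classifier by a weighted mean curvature, which is the closest precedent for the boundary shift in Section~\ref{sec:lex}. For a different disturbance, holding actions fixed in finite-state jump control, \citet{zhong} obtain the leading loss from an auxiliary control problem over the optimal actions. Corollary~\ref{cor:cmdp} has a similar form.

\paragraph{Contributions} Our results hold over all measurable stationary policies, including those that vary at the scale of the noise.
\begin{itemize}
\item We prove a conservation law for the noise disadvantage, with a sharp error exponent and with no margin or uniqueness assumption (Theorem~\ref{thm:cons}). It reduces the problem of \citet{jarne} to a constrained MDP.
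\item For generic models we compute the trade-off between tolerance and regret, with its leading constant and a policy that attains it (Theorem~\ref{thm:sqrt}).
\item We show that all local optima and rest points of LRPG with a narrow design kernel miss this trade-off (Theorem~\ref{thm:lrpg}), and that attaining it requires knowing the noise (Proposition~\ref{prop:unknown}).
\end{itemize}

\subsection{Preliminaries}
\paragraph{Notation} The state space is the torus $X=\mathbb R^n/\mathbb Z^n$ and the action set $U$ is finite. Integrals are over $X$, with respect to Lebesgue measure unless stated otherwise, and smooth means $C^\infty$. A function on $X\times U$ is written $f=(f_u)_{u\in U}$, and operators act on each component. We set
\[
(f,g):=\sum_{u}\int f_ug_u,\qquad \|\phi\|_-:=\sup\{(\phi,f):\max_u\|f_u\|_{C^3}\le1\}\le\|\phi\|_1 .
\]
A policy is a Borel map $\pi:X\to\Delta(U)$. For two policies and any bounded $F$,
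\begin{equation}\label{eq:pair}
(\pi-\pi',F)=\sum_{u,w}\int\pi_u\pi'_w\,(F_u-F_w).
\end{equation}
Constants $C,c>0$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the model. They never depend on the policy, the tolerance $\epsilon$ or the noise levels $\sigma$ and $s$.

\section{Observational Robustness under Small Noise}
We use a continuous-state version of the observationally-disturbed MDP (DOMDP) of \citet{jarne}.

\begin{definition}
A \emph{smooth DOMDP} has a smooth expected reward $R_u(x)$, a transition density $P(y\mid x,u)$ that is smooth in $(x,y)$, a smooth initial density $\mu_0>0$ and a discount $\gamma\in[0,1)$. Its noise kernel $T_\sigma(\cdot\mid x)$ is the law of $x+\sigma A(x)\xi$, drawn independently at each step. Here $A$ is a smooth field of invertible matrices, and $\xi$ has zero mean, identity covariance and finite third moment. We require that $A$ is constant or $\xi$ is bounded, and write $\Sigma:=AA^\top$.
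\end{definition}

This covers additive Gaussian and uniform noise. Throughout, $\sigma>0$ is below a small constant. Under noise, a policy $\pi$ acts as the disturbed policy $T_\sigma\pi(x):=\mathbb E\,\pi(x+\sigma A(x)\xi)$.

Let $J(\pi)$, $V^\pi$ and $Q^\pi$ be the discounted return, value and action-value functions, and let $d^\pi\ge\mu_0$ be the discounted occupancy density, of mass $1/(1-\gamma)$. Stars denote optimal quantities. We fix a deterministic policy $\pi^*$ that is greedy for $Q^*$, and write $d^*:=d^{\pi^*}$. The gaps are $G_u:=V^*-Q^*_u\ge0$, the utility regret is $\ell(\pi):=J^*-J(\pi)$, and $\Pi^*_\epsilon:=\{\pi:\ell(\pi)\le\epsilon\}$. We write $\ell$ when the policy is clear. The \emph{robustness regret} and the \emph{noise disadvantage} are
\[
\rho(\pi,T):=J(\pi)-J(T\pi),\qquad D^\pi(x,T):=\sum_u\big(\pi_u(x)-T\pi_u(x)\big)Q_u^\pi(x),
\]
and $\pi$ is \emph{maximally robust} if $\rho(\pi,T)\le0$. The performance difference lemma \citep{kakade} states that
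\begin{equation}\label{eq:pdl}
J(\pi')-J(\pi)=(\pi'-\pi,\,d^{\pi'}Q^\pi).
\end{equation}
In particular $\ell(\pi)=(\pi,d^\pi G)$ and $\rho(\pi,T)=\int d^{T\pi}D^\pi(\cdot,T)$.

\begin{problem}\label{prob}
Determine how the least achievable regret $\kappa_\sigma(\epsilon):=\inf\{\rho(\pi,T_\sigma):\pi\in\Pi^*_\epsilon\}$ depends on $\epsilon$, which policies attain it, and how close LRPG comes to it.
\end{problem}

We will move all derivatives from the policy onto $d^\pi$ and $Q^\pi$, which are smooth however rough $\pi$ is. The next two lemmas allow this. Define the adjoint $T^*_\sigma$ by $\int f\,T_\sigma\psi=\int\psi\,T_\sigma^*f$, and put
\[
L_\sigma:=\sigma^{-2}(T^*_\sigma-I),\qquad Lf:=\tfrac12\sum_{i,j}\partial_i\partial_j(\Sigma_{ij}f).
\]

\begin{lemma}\label{lem:noise}
For $f\in C^3$ we have $\|L_\sigma f-Lf\|_\infty\le C\sigma\|f\|_{C^3}$. Consequently $\|T_\sigma\phi-\phi\|_-\le C\sigma^2\|\phi\|_1$ and $\|T_\sigma\phi\|_1\le C\|\phi\|_1$.
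\end{lemma}
\begin{proof}
The map $\Psi_z(x)=x+A(x)z$ is a diffeomorphism for small $z$, and for all $z$ if $A$ is constant. It pushes $f$ forward to $f_z=(f/\det D\Psi_z)\circ\Psi_z^{-1}$, whose third derivatives in $z$ are $O(\|f\|_{C^3})$. Differentiating $\int\psi f_z=\int f\,\psi\circ\Psi_z$ at $z=0$ for smooth $\psi$ identifies the Taylor coefficients:
\[
f_z=f-\dv(fAz)+\tfrac12\sum_{i,j}\partial_i\partial_j\big(f\,(Az)_i(Az)_j\big)+O(|z|^3\|f\|_{C^3}).
\]
Now use $T_\sigma^*f=\mathbb Ef_{\sigma\xi}$. The other two bounds follow by duality, the last from $T^*_\sigma1\le C$.
\end{proof}

\begin{lemma}\label{lem:stab}
The functions $d^\pi$ and $Q^\pi$ are smooth, with $C^3$ norms at most $C$, and
\[
\|d^{\pi'}-d^\pi\|_{C^3}+\|Q^{\pi'}-Q^\pi\|_{C^3}\le C\|\pi'-\pi\|_-,\qquad \|Q^\pi-Q^*\|_{C^3}\le C\ell(\pi).
\]
\end{lemma}
\begin{proof}
The first claim follows by differentiating the Bellman equations
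\[
d^\pi(y)=\mu_0(y)+\gamma\big(\pi,d^\pi P(y\mid\cdot)\big),\qquad Q^\pi_u(x)=R_u(x)+\gamma\big(\pi,P(\cdot\mid x,u)Q^\pi\big).
\]
Subtracting the equations for $\pi'$ and $\pi$ gives
\[
d^{\pi'}(y)-d^\pi(y)=\gamma\big(\pi'-\pi,d^\pi P(y\mid\cdot)\big)+\gamma\big(\pi',(d^{\pi'}-d^\pi)P(y\mid\cdot)\big).
\]
The first term has $C^3$ norm at most $C\|\pi'-\pi\|_-$. The second has $L^1$ norm at most $\gamma\|d^{\pi'}-d^\pi\|_1$ and $C^3$ norm at most $C\|d^{\pi'}-d^\pi\|_1$. This proves the bound first in $L^1$ and then in $C^3$. The same argument with the supremum norm in place of $L^1$ applies to $Q$. Finally, $Q_u^*(x)-Q_u^\pi(x)=\gamma\int P(\cdot\mid x,u)(V^*-V^\pi)$ and $\|V^*-V^\pi\|_1\le\ell(\pi)/\min\mu_0$.
\end{proof}

\section{Characterisation of the Robustness Regret}\label{sec:char}
The function $V^*=\max_uQ^*_u$ is a maximum of finitely many smooth functions, so it is semiconvex. Its distributional Hessian is therefore a matrix-valued measure, whose singular part $M$ is positive semidefinite. We call
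\[
\nu:=\tfrac12\tr(\Sigma M)\ge0
\]
the \emph{kink measure}, and $N(\pi):=\int d^\pi\,\mathrm d\nu$ the \emph{kink exposure} of $\pi$. In the calculation of the introduction, $V^*(x)=\max(x,0)$ and $\nu=\frac12\delta_0$.

\begin{lemma}\label{lem:kink}
Let $\mathcal Aq=\dv(B\nabla q+qz)$, where $B$ is a $C^1$ symmetric matrix field and $z$ is a $C^1$ vector field. Then $-(\pi^*,\mathcal AQ^*)=\int\tr(B\,\mathrm dM)$. In particular, for $f\in C^3$,
\begin{equation}\label{eq:kink}
-\big(\pi^*,L(fQ^*)\big)=\int f\,\mathrm d\nu .
\end{equation}
\end{lemma}
\begin{proof}
If a function of bounded variation agrees with a smooth function on a measurable set, then the absolutely continuous parts of their derivatives agree almost everywhere on that set \citep[Proposition 3.73 and Theorem 3.83]{afp}. Apply this on $\{G_u=0\}$, first to $V^*$ and then to $\nabla V^*$. It shows that the distribution $\mathcal AV^*$ equals $\sum_u\pi_u^*\mathcal AQ^*_u\,\mathrm dx+\tr(BM)$. As a divergence on the torus, it has total mass zero. For \eqref{eq:kink}, note that $q\mapsto L(fq)$ has the stated form with $B=\frac12f\Sigma$.
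\end{proof}

A near-optimal policy can differ from $\pi^*$ on a very irregular set, and we only know that the gaps have a small integral over this set. We need the same conclusion for their second derivatives. Standard interpolation inequalities use the size of the function on whole balls \citep[e.g.][]{mazya}. The following one uses only the set itself.

\begin{lemma}\label{lem:interp}
For $f\in C^3(X)$ and measurable $\psi:X\to[0,1]$,
\[
\int\psi\,|\partial_i\partial_jf|\le C\,\|f\|_{C^3}^{2/3}\Big(\int\psi\,|f|\Big)^{1/3}.
\]
\end{lemma}
\begin{proof}
First let $n=1$, and view $f$ as a periodic function on $\mathbb R$. Let $\Theta>0$ bound $|f'''|$, so that $\beta:=|f''|$ is $\Theta$-Lipschitz. For $\lambda>0$ put $E:=\{\beta>0,\ |f|\le\lambda^2\beta\}$.

We use the classical sublevel estimate: if $|f''|\ge\beta_0>0$ on an interval, then the part of it where $|f|\le a$ has measure at most $6\sqrt{a/\beta_0}$. Indeed, $|f'|\le\sqrt{a\beta_0}$ on a subinterval of length at most $2\sqrt{a/\beta_0}$, and each of the at most two remaining subintervals contributes at most $2a/\sqrt{a\beta_0}$.

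Let $I_t$ be the interval with centre $t$ and radius $\beta(t)/(2\Theta)$. On it, $\frac12\beta(t)\le\beta\le\frac32\beta(t)$. The sublevel estimate with $a=\frac32\lambda^2\beta(t)$ gives $|E\cap I_t|\le6\sqrt3\,\lambda$. Moreover, $x\in I_t$ whenever $|t-x|\le\beta(x)/(3\Theta)$, because then $\beta(t)\ge\frac23\beta(x)$. By Fubini's theorem and periodicity,
\[
\frac2{3\Theta}\int_{E\cap[0,1]}\beta\le\int_0^1|E\cap I_t|\,\mathrm dt\le6\sqrt3\,\lambda .
\]
Outside $E$ we have $\beta\le\lambda^{-2}|f|$. Hence $\int\psi|f''|\le\lambda^{-2}\int\psi|f|+16\,\Theta\lambda$.

For general $n$, apply this inequality along the closed curves $t\mapsto x+t(e_i\pm e_j)$ and integrate over $x$. Since $4\partial_i\partial_j=(\partial_i+\partial_j)^2-(\partial_i-\partial_j)^2$, we obtain $\int\psi|\partial_i\partial_jf|\le\lambda^{-2}\int\psi|f|+C\lambda\|f\|_{C^3}$. It remains to optimise over $\lambda$.
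\end{proof}

\begin{theorem}[Conservation of Noise Disadvantage]\label{thm:cons}
In a smooth DOMDP, every policy $\pi$ and every $f\in C^3(X)$ satisfy
\begin{align}
\Big|\int f\,D^\pi(\cdot,T_\sigma)-\sigma^2\int f\,\mathrm d\nu\Big|&\le C\sigma^2\|f\|_{C^3}\big(\ell(\pi)^{1/3}+\sigma\big),\label{eq:local}\\
\big|\rho(\pi,T_\sigma)-\sigma^2N(\pi)\big|&\le C\sigma^2\big(\ell(\pi)^{1/3}+\sigma\big).\label{eq:global}
\end{align}
The constant depends only on $n$, $|U|$, $\gamma$, $\min\mu_0$, the law of $\xi$ and the $C^6$ norms of $R,P,\mu_0,A$.
\end{theorem}
\begin{proof}
Normalise $\|f\|_{C^3}=1$. By Lemma~\ref{lem:noise},
\[
\sigma^{-2}\int fD^\pi(\cdot,T_\sigma)=-\big(\pi,L_\sigma(fQ^\pi)\big)=-\big(\pi,L(fQ^\pi)\big)+O(\sigma).
\]
In view of \eqref{eq:kink}, it remains to bound
\begin{equation}\label{eq:diff}
\big(\pi,L(fQ^\pi)\big)-\big(\pi^*,L(fQ^*)\big)=\frac12\sum_{u,w}\sum_{i,j}\int\pi_u\pi^*_w\,\partial_i\partial_j\big(\Sigma_{ij}f\,(Q^\pi_u-Q^*_w)\big).
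\end{equation}
Wherever $\pi^*_w>0$ we have $Q_w^*=V^*\ge Q^\pi_u$, and therefore
\[
\sum_{u,w}\int\pi_u\pi_w^*\,|Q_u^\pi-Q_w^*|=\int(V^*-V^\pi)\le\frac{\ell}{\min\mu_0}.
\]
Lemma~\ref{lem:interp} with $\psi=\pi_u\pi^*_w$ now bounds each term of \eqref{eq:diff} by $C\ell^{1/3}$. This proves \eqref{eq:local}. For \eqref{eq:global}, take $f=d^{T_\sigma\pi}$. Lemmas~\ref{lem:noise} and~\ref{lem:stab} give $\|f-d^\pi\|_{C^3}\le C\sigma^2$, and \eqref{eq:kink} gives $\nu(X)\le C$.
\end{proof}

The measure $\nu$ in \eqref{eq:local} does not depend on the policy. A near-optimal policy can thus spread its disadvantage over short distances, but cannot remove it. Example 1 in Section~\ref{sec:ex} shows that the exponent $1/3$ is sharp.

What the policy does control is where it goes. Define the smooth cost
\[
R^\nu_u(x):=\gamma\int P(y\mid x,u)\,\mathrm d\nu(y).
\]
The Bellman equation for $d^\pi$ gives $N(\pi)=\int\mu_0\,\mathrm d\nu+(\pi,d^\pi R^\nu)$. Up to a constant, $N$ is the expected discounted sum of $R^\nu$.

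\begin{corollary}\label{cor:cmdp}
A) For all $\epsilon\ge0$,
\[
\kappa_\sigma(\epsilon)=\sigma^2\Big(\inf_{\pi\in\Pi^*_\epsilon}N(\pi)+O(\epsilon^{1/3}+\sigma)\Big).
\]
B) If $V^*$ fails to be differentiable at some state, then there are $c,\epsilon_0,\sigma_0>0$ with $\kappa_\sigma(\epsilon_0)\ge c\sigma^2$ for all $\sigma\le\sigma_0$. In particular, every maximally robust policy gives up more than $\epsilon_0$ of the return, however weak the noise.
\end{corollary}
\begin{proof}
Statement A is immediate from \eqref{eq:global}. For B, suppose that $\nu=0$. Then $M=0$, since $\Sigma$ is positive definite. By the proof of Lemma~\ref{lem:kink} the Hessian of $V^*$ is then bounded, so $V^*$ is $C^1$, a contradiction. Hence $N(\pi)\ge\int\mu_0\,\mathrm d\nu>0$ for all $\pi$, and A applies.
\end{proof}

The infimum in A is a fully observed constrained MDP, that is, a linear programme over occupancy measures. At $\epsilon=0$ it is an ordinary MDP with cost $R^\nu$, restricted to the optimal actions.

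\begin{remark}
The dependence on $\min\mu_0$ in \eqref{eq:global} can be traded for a logarithm. With $f=d^\pi$ in \eqref{eq:diff}, Lemma~\ref{lem:interp} only needs a bound on $\int d^\pi(V^*-V^\pi)=\sum_t(t+1)\gamma^t\,\mathbb E^\pi G_{u_t}(x_t)$. Splitting this sum at $t=C\log(2+1/\ell)$ bounds it by $C\ell\log(2+1/\ell)$.
\end{remark}

\section{What a Lexicographic Tolerance Buys}\label{sec:lex}
Typically the optimal policy is unique, and the benefit of a tolerance lies inside the error term of Corollary~\ref{cor:cmdp}. We now compute it. In this section and the next we assume the following.

\begin{assumption}\label{as}
At each $x$, the gradients $\nabla Q^*_u(x)$ of the optimal actions are affinely independent.
\end{assumption}

This is a generic condition. Every smooth $Q$ is the optimal action-value function for the reward $R_u(x)=Q_u(x)-\gamma\int P(\cdot\mid x,u)\max_wQ_w$, and by Sard's theorem the assumption holds after adding almost any constants to the $Q_u$.

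Put $g_{uw}:=Q^*_u-Q^*_w$, and let $S_{uw}:=\{G_u=G_w=0\}$ be the switching surfaces, with surface measure $\mathrm dS$. Near a state whose optimal actions are $u,w_1,\dots,w_j$, the functions $g_{uw_i}$ are part of a coordinate system. In it, $\{G_u=0\}$ is the set where all of them are nonnegative, and the $S_{uw_i}$ are its facets. Thus $\pi^*$ is unique up to null sets, $\nabla V^*$ jumps by $\nabla g_{uw}$ across $S_{uw}$, and
\begin{equation}\label{eq:M}
M=\sum_{u<w}\frac{\nabla g_{uw}\nabla g_{uw}^\top}{|\nabla g_{uw}|}\,\mathrm dS\big|_{S_{uw}} .
\end{equation}
By these coordinates and compactness, the set $Z(t)$ where two gaps are at most $t$ has volume at most $Ct$. The usual margin argument gives $\|\pi-\pi^*\|_1\le2|Z(t)|+C\ell/t$ for all $t>0$, and so
\begin{equation}\label{eq:margin}
\|\pi-\pi^*\|_1\le C\sqrt{\ell(\pi)} .
\end{equation}

Let $W^\pi$ be the action-value function of $\pi$ for the cost $R^\nu$. We define
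\begin{equation}\label{eq:H}
H:=W^{\pi^*}-\frac{L(d^*Q^*)}{d^*},\qquad \Lambda^2:=\sum_{u<w}\int_{S_{uw}}d^*\,\frac{(H_u-H_w)^2}{|\nabla g_{uw}|}\,\mathrm dS,
\end{equation}
and $\mathcal H(\pi):=(\pi-\pi^*,d^*H)$. The first term of $H$ prices the kinks that an action leads to, and the second its immediate sensitivity to noise.

\begin{proposition}\label{prop:lin}
Every policy satisfies $\rho(\pi,T_\sigma)-\rho(\pi^*,T_\sigma)=\sigma^2\big(\mathcal H(\pi)+O(\ell+\sigma\sqrt\ell)\big)$.
\end{proposition}
\begin{proof}
Write $T=T_\sigma$, $\phi=\pi-\pi^*$ and $\delta=d^{T\pi}-d^{T\pi^*}$. By \eqref{eq:margin} and Lemmas~\ref{lem:noise} and~\ref{lem:stab}, the norms $\|\phi\|_1$, $\|T\phi\|_1$ and $\|\delta\|_{C^3}$ are $O(\sqrt\ell)$. The same lemmas, applied also with $R^\nu$ in place of $R$, show that $d^{T\pi^*}-d^*$ and $W^{T\pi^*}-W^{\pi^*}$ are $O(\sigma^2)$ in $C^3$.

Start from the identity $\rho(\pi,T)=-\sigma^2(\pi,L_\sigma(d^{T\pi}Q^\pi))$, replace $Q^\pi$ by $Q^*$, and use \eqref{eq:kink}:
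\begin{align*}
\frac{\rho(\pi,T)-\rho(\pi^*,T)}{\sigma^2}&=-\big(\phi,L_\sigma(d^{T\pi}Q^*)\big)-\big(\pi^*,L_\sigma(\delta Q^*)\big)+O(\ell)\\
&=-\big(\phi,L(d^*Q^*)\big)+\int\delta\,\mathrm d\nu+O(\ell+\sigma\sqrt\ell).
\end{align*}
Finally, \eqref{eq:pdl} for the cost $R^\nu$ gives
\[
\int\delta\,\mathrm d\nu=N(T\pi)-N(T\pi^*)=(T\phi,d^{T\pi}W^{T\pi^*})=(\phi,d^*W^{\pi^*})+O(\ell+\sigma^2\sqrt\ell).\qedhere
\]
\end{proof}

The main idea of this section is that $\mathcal H(\pi)$ is also the rate at which the \emph{undisturbed} return changes when $\pi$ is transported along a suitable flow. Choose a smooth vector field $v$ with
\begin{equation}\label{eq:v}
|v\cdot\nabla g_{uw}-(H_u-H_w)|\le C(G_u+G_w)\qquad\text{for all }u,w.
\end{equation}
Such a field exists. Near any $x$, Assumption~\ref{as} lets us solve $v\cdot\nabla g_{uw}=H_u-H_w$ smoothly for all pairs of actions optimal at $x$, while the other gaps stay bounded below. A finite partition of unity glues these local solutions.

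Let $\Phi_\tau$ be the flow of $-v$, and write $\pi^\tau:=\pi\circ\Phi_\tau$ and $\mathcal Vf:=\dv(fv)$. A change of variables shows that, for smooth $f$,
\begin{equation}\label{eq:flow}
\tfrac{\mathrm d}{\mathrm d\tau}(\pi^\tau,f)=(\pi^\tau,\mathcal Vf),\qquad\text{and hence}\qquad\|\pi^\tau-\pi\|_-\le C|\tau| .
\end{equation}

\begin{lemma}\label{lem:b}
Both $b(\pi):=(\pi,\mathcal V(d^\pi Q^\pi))$ and $b_0(\pi):=(\pi,\mathcal V(d^*Q^*))$ equal $\mathcal H(\pi)+O(\ell)$. Moreover, $\ell(\pi^\tau)=\ell(\pi)-\tau b(\pi)+O(\tau^2)$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:kink} with $B=0$ gives $(\pi^*,\mathcal V(fQ^*))=0$ for smooth $f$. With $\phi=\pi-\pi^*$, it follows that $b_0(\pi)=(\phi,\mathcal V(d^*Q^*))$ and $b(\pi)=(\phi,\mathcal V(d^\pi Q^*))+O(\ell)$. These differ by $O(\ell)$, by \eqref{eq:margin} and Lemma~\ref{lem:stab}. Next, \eqref{eq:pair} gives
\[
b_0(\pi)-\mathcal H(\pi)=\sum_{u,w}\int\pi_u\pi^*_w\Big(d^*\big(v\cdot\nabla g_{uw}-H_u+H_w\big)+g_{uw}\dv(d^*v)\Big).
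\]
By \eqref{eq:v}, the bracket is $O(G_u)$ wherever $\pi^*_w>0$, so the sum is $O(\ell)$. The last claim follows from \eqref{eq:pdl}, \eqref{eq:flow} and Lemma~\ref{lem:stab}.
\end{proof}

\begin{theorem}[Square-Root Law]\label{thm:sqrt}
Under Assumption~\ref{as}, for all $\epsilon\ge0$,
\[
\kappa_\sigma(\epsilon)=\rho(\pi^*,T_\sigma)-\sigma^2\Big(\Lambda\sqrt{2\epsilon}+O(\epsilon+\sigma\sqrt\epsilon)\Big).
\]
Up to this error, the infimum is attained by a deterministic policy of the form $\pi^*\circ\Phi_t$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:lin}, the lower bound follows once we show that every policy satisfies
\begin{equation}\label{eq:Hbound}
|\mathcal H(\pi)|\le\Lambda\sqrt{2\ell}+C\ell .
\end{equation}
Suppose first that $\Lambda=0$. Then $H_u=H_w$ on $S_{uw}$. In the local coordinates above, setting $g_{wu}$ to zero moves a point of $\{G_w=0\}$ to $S_{uw}$. By compactness, $|H_u-H_w|\le CG_u$ on $\{G_w=0\}$, and \eqref{eq:pair} gives \eqref{eq:Hbound}.

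Now let $\Lambda>0$. We argue as in the proof of Glaeser's inequality for nonnegative functions. Put
\[
F_\pi(\tau):=(\pi^\tau,d^*G)=\int d^*V^*-(\pi^\tau,d^*Q^*)\ge0 .
\]
Since $d^*/d^\pi=1+O(\sqrt\ell)$, we have $F_\pi(0)=\ell+O(\ell^{3/2})$. By \eqref{eq:flow}, $F'_\pi(\tau)=-b_0(\pi^\tau)$ and $|F'''_\pi|\le C$. The operator $q\mapsto\mathcal V^2(d^*q)$ has the form of Lemma~\ref{lem:kink} with $B=d^*vv^\top$. Hence, by \eqref{eq:margin}, \eqref{eq:M} and \eqref{eq:v},
\[
F''_\pi(0)=-\big(\pi,\mathcal V^2(d^*Q^*)\big)=\int d^*\,v^\top\mathrm dM\,v+O(\sqrt\ell)=\Lambda^2+O(\sqrt\ell).
\]
Taylor's theorem and $F_\pi(\pm t)\ge0$ now give, for $t>0$,
\[
t\,|b_0(\pi)|\le\ell+\tfrac12\Lambda^2t^2+C\big(\ell^{3/2}+t^2\sqrt\ell+t^3\big).
\]
Taking $t=\sqrt{2\ell}/\Lambda$ and using Lemma~\ref{lem:b} proves \eqref{eq:Hbound} for $\ell>0$. For $\ell=0$ it follows from \eqref{eq:margin}.

For the upper bound, expand $F_{\pi^*}$ and $F'_{\pi^*}$ at zero. Since $F_{\pi^*}(t)=F_{\pi^*\circ\Phi_t}(0)\asymp\ell(\pi^*\circ\Phi_t)$, we get for small $t>0$
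\begin{equation}\label{eq:shift}
\ell(\pi^*\circ\Phi_t)=\tfrac12\Lambda^2t^2+O(t^3),\qquad\mathcal H(\pi^*\circ\Phi_t)=-\Lambda^2t+O(t^2).
\end{equation}
If $\Lambda>0$ and $\epsilon$ is small, take $t=\sqrt{2\epsilon}/\Lambda-C\epsilon$, with $C$ large enough that the policy is $\epsilon$-optimal, and apply Proposition~\ref{prop:lin}. In the remaining cases $t=0$ suffices.
\end{proof}

The best use of a small tolerance is therefore to displace the switching surfaces and keep them sharp. The same estimates locate the best return under noise.

\begin{corollary}\label{cor:ce}
Over all stationary memoryless policies,
\[
\sup_\pi J(T_\sigma\pi)=J(T_\sigma\pi^*)+\tfrac12\Lambda^2\sigma^4+O(\sigma^5).
\]
Any policy that does at least as well as $\pi^*$ under noise has $\ell(\pi)\le2\Lambda^2\sigma^4+O(\sigma^5)$.
\end{corollary}
\begin{proof}
We have $J(T_\sigma\pi)=J^*-\ell-\rho(\pi,T_\sigma)$. By Proposition~\ref{prop:lin} and \eqref{eq:Hbound},
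\[
J(T_\sigma\pi)-J(T_\sigma\pi^*)\le-(1-C\sigma^2)\,\ell+\sigma^2(\sqrt2\Lambda+C\sigma)\sqrt\ell .
\]
The maximum and the positive root of this quadratic in $\sqrt\ell$ give both upper bounds. For the lower bound, use \eqref{eq:shift} with $t=\sigma^2$, or $\pi^*$ itself if $\Lambda=0$.
\end{proof}

\subsection{The Gain of Lexicographically Robust Policy Gradient}
Take a design kernel $\tilde T\psi(x)=\int_{\mathbb R^n}\psi(x+s\zeta)k(\zeta)\,\mathrm d\zeta$ of width $s\in(0,1]$. As in the experiments of \citet{jarne}, $k$ is the standard Gaussian density or the uniform density on $[-1,1]^n$. With states weighted by the normalised discounted occupancy, the LRPG objective is
\[
K(\pi):=\frac{1-\gamma}2\int d^\pi\,|\pi-\tilde T\pi|^2 .
\]
LRPG aims to minimise $K$ over $\Pi^*_\epsilon$. Its update does not use the true gradient of $K$. It combines the policy gradient $d^\pi Q^\pi$ with the descent direction $d^\pi(\tilde T\pi-\pi)$. Under direct parameterisation, a \emph{rest point} of the expected projected update is thus a policy such that, for some $\lambda>0$,
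\begin{equation}\label{eq:rest}
\big(\pi(x)-\tilde T\pi(x)-\lambda Q^\pi(x)\big)\cdot\big(q-\pi(x)\big)\ge0\qquad\text{for all }x\in X,\ q\in\Delta(U).
\end{equation}
The next result covers both notions of solution.

\begin{theorem}\label{thm:lrpg}
Under Assumption~\ref{as}, let $\pi\in\Pi^*_\epsilon$ be either a local minimiser of $K$ over $\Pi_\epsilon^*$ in the $L^1$ topology, or a rest point. Then
\[
\big|\rho(\pi,T_\sigma)-\rho(\pi^*,T_\sigma)\big|\le C\sigma^2\big(\epsilon+(s+\sigma)\sqrt\epsilon\big).
\]
If $\Lambda>0$ and $\epsilon,\sigma$ are small, this is a fraction $O(\sqrt\epsilon+s+\sigma)$ of the reduction in Theorem~\ref{thm:sqrt}.
\end{theorem}

The theorem applies even when the design kernel is the true one. The reason is as follows. If $\pi$ had gained robustness at order $\sqrt\epsilon$, then by Lemma~\ref{lem:b} moving it along the flow would recover some return. This barely changes $K$, and the recovered return can be spent on further smoothing, which lowers $K$.

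To quantify the last step, let $\Gamma_t$ be convolution with the Gaussian of covariance $tI$, so that $\|\Gamma_t\pi-\pi\|_-\le Ct$. Write $\hat\pi(\omega)$ for the Fourier coefficient of $\pi$ at the character $e^{i\omega\cdot x}$. The multiplier of $\Gamma_t$ is $e^{-t|\omega|^2/2}$, and that of $I-\tilde T$ is a real number $m(\omega)\asymp\min(1,s^2|\omega|^2)$. Put $\theta:=\epsilon+s\sqrt\epsilon$.

\begin{lemma}\label{lem:spec}
Suppose some $S_{uw}$ is nonempty. For small $\epsilon$, all $\pi\in\Pi^*_\epsilon$, $0<t\le\epsilon$ and $j\in\{1,2\}$,
\[
\sum_\omega\big(1-e^{-t|\omega|^2/2}\big)\,m^j|\hat\pi|^2\ \ge\ \frac{ct}\theta\sum_\omega m^j|\hat\pi|^2\ >\ 0 .
\]
\end{lemma}
\begin{proof}
Let $E_\pi(r):=\sum_{|\omega|\ge r}|\hat\pi|^2$. For $0<a\le1$ and a standard Gaussian vector $\zeta$,
\[
I(a):=\sum_\omega\big(1-e^{-a^2|\omega|^2/2}\big)|\widehat{\pi^*}|^2=\tfrac12\,\mathbb E\int|\pi^*(x+a\zeta)-\pi^*(x)|^2\,\mathrm dx\asymp a .
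\]
The upper bound holds because the integrand vanishes outside $Z(Ca|\zeta|)$. The lower bound comes from a patch of one switching surface. It follows that $E_{\pi^*}(r)\le CI(1/r)\le C/r$ for $r\ge1$. Summing over dyadic shells then gives $I(a)\le Ca^2r+E_{\pi^*}(r)$. Taking $a$ to be a small multiple of $1/r$ yields $E_{\pi^*}(r)\ge c/r$.

By \eqref{eq:margin}, $\|\pi-\pi^*\|_2^2\le C\sqrt\epsilon$. Put $\Omega:=c_0/\sqrt\epsilon$ with $c_0$ a small constant, and let $\epsilon$ be small enough that $\Omega\ge1$. The triangle inequality gives $E_\pi(r)\asymp1/r$ for $1\le r\le\Omega$. Hence, using dyadic shells again for the second sum,
\[
\sum_{|\omega|\ge\Omega}m^j|\hat\pi|^2\ge\frac{c\min(1,s\Omega)^{2j}}\Omega,\qquad\sum_{|\omega|<\Omega}m^j|\hat\pi|^2\le C\min\big(s,\,s^{2j}\Omega^{2j-1}\big).
\]
The frequencies $|\omega|\ge\Omega$ thus carry at least a fraction $c/(1+s\Omega)$ of $\sum m^j|\hat\pi|^2$. On them, $1-e^{-t|\omega|^2/2}\ge ct/\epsilon$.
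\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lrpg}]
By Proposition~\ref{prop:lin} and Lemma~\ref{lem:b}, it suffices to show that $b:=b(\pi)$ satisfies $|b|\le C\theta$. This follows from \eqref{eq:Hbound} if $\Lambda=0$, if $\epsilon=0$, or if $\epsilon$ is bounded below. We may therefore assume that Lemma~\ref{lem:spec} applies.

\emph{Local minimisers.} We first show that
\begin{equation}\label{eq:Kflow}
K(\pi^\tau)\le e^{C|\tau|}K(\pi).
\end{equation}
For smooth $\psi$, consider the commutator
\[
\mathcal C\psi:=\tilde T(v\cdot\nabla\psi)-v\cdot\nabla\tilde T\psi=\int_{\mathbb R^n}\big(v(x+s\zeta)-v(x)\big)\cdot\nabla\psi(x+s\zeta)\,k(\zeta)\,\mathrm d\zeta .
\]
The derivative $Dk$ is a measure with finite moments. Integrating by parts in $\zeta$, as in Friedrichs' commutator lemma, gives $\|\mathcal C\psi\|_2\le C\|\psi\|_2$. Alternatively, replacing $\nabla\psi(x+s\zeta)$ by $\nabla\psi(x)$ and using the symmetry of $k$ gives
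\[
\|\mathcal C\psi\|_2\le Cs^2\big(\|\nabla^2\psi\|_2+\|\nabla\psi\|_2\big)\le Cs^2\|\nabla^2\psi\|_2 .
\]
Applying the first bound to frequencies above $1/s$ and the second to the rest, we find $\|\mathcal C\psi\|_2\le C\|\psi-\tilde T\psi\|_2$. The function $e_\tau:=(I-\tilde T)(\psi\circ\Phi_\tau)$ solves $\partial_\tau e_\tau=-v\cdot\nabla e_\tau+\mathcal C(\psi\circ\Phi_\tau)$, so
\[
\Big|\frac{\mathrm d}{\mathrm d\tau}\int d^\pi e_\tau^2\Big|=\Big|\int e_\tau^2\dv(d^\pi v)+2\int d^\pi e_\tau\,\mathcal C(\psi\circ\Phi_\tau)\Big|\le C\int d^\pi e_\tau^2 .
\]
Thus $\int d^\pi e_\tau^2\le e^{C|\tau|}\int d^\pi e_0^2$. By approximation in $L^2$, this also holds for $\psi=\pi_u$. Since $d^{\pi^\tau}\le(1+C|\tau|)d^\pi$, we obtain \eqref{eq:Kflow}.

Next let $\pi'\in\Pi^*_\epsilon$, $0<t\le\epsilon$ and $h:=\pi'-\tilde T\pi'$. The function $\Gamma_t|h|^2-|\Gamma_th|^2$ is nonnegative, and its integral is $\sum(1-e^{-t|\omega|^2})|\hat h|^2$. By Lemma~\ref{lem:spec} with $j=2$, this is at least $(ct/\theta)\|h\|_2^2$. Since $\Gamma_td^{\pi'}\le(1+Ct)d^{\pi'}$ and $d^{\pi'}\asymp1$, it follows that
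\[
\int d^{\pi'}|\Gamma_th|^2\le(1+Ct-ct/\theta)\int d^{\pi'}|h|^2 .
\]
Also $\Gamma_t$ commutes with $\tilde T$, and $d^{\Gamma_t\pi'}\le(1+Ct)d^{\pi'}$. Together with \eqref{eq:pdl}, this gives a constant $C_1$ such that
\begin{equation}\label{eq:Kheat}
K(\Gamma_t\pi')\le e^{Ct-ct/\theta}K(\pi'),\qquad\ell(\Gamma_t\pi')\le\ell(\pi')+C_1t .
\end{equation}

Suppose $b\ne0$. Take $\tau$ small, with the sign of $b$, and put $t=\tau b/(2C_1)$. Lemma~\ref{lem:b} gives $\ell(\pi^\tau)\le\epsilon-\tau b/2$. Hence $\Gamma_t\pi^\tau$ lies in $\Pi^*_\epsilon$, and it tends to $\pi$ in $L^1$ as $\tau\to0$. We have $K(\pi)>0$ by Lemma~\ref{lem:spec}, so local minimality, \eqref{eq:Kflow} and \eqref{eq:Kheat} force $ct/\theta\le Ct+C|\tau|$. The right side is at most $C|\tau|$, because $b$ is bounded. Dividing by $|\tau|$ gives $|b|\le C\theta$.

\emph{Rest points.} Condition \eqref{eq:rest} says that $\pi(x)$ is the Euclidean projection of $\tilde T\pi(x)+\lambda Q^\pi(x)$ onto $\Delta(U)$. Since $Dk$ is a finite measure, $\tilde T\pi$ is Lipschitz, and so is $\pi$. Put $z:=d^\pi v$. Taking $q=\pi(x\pm az(x))$ in \eqref{eq:rest} and letting $a\downarrow0$ shows that $\pi-\tilde T\pi-\lambda Q^\pi$ is orthogonal to $z\cdot\nabla\pi$ almost everywhere. Integration by parts gives $(Q^\pi,z\cdot\nabla\pi)=-b$. With $Y(x,\zeta):=|\pi(x+s\zeta)-\pi(x)|^2$, the symmetry of $k$ then yields
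\[
-\lambda b=(\pi-\tilde T\pi,z\cdot\nabla\pi)=\frac14\iint\Big(z(x)\cdot\nabla_xY+\frac{z(x+s\zeta)-z(x)}s\cdot\nabla_\zeta Y\Big)k(\zeta)\,\mathrm d\zeta\,\mathrm dx .
\]
Integrating by parts in $x$ and $\zeta$ bounds the right side in absolute value by a constant times the integral of $Y$ against $\mathrm dx\otimes(k\,\mathrm d\zeta+|\zeta||Dk|)$. By Parseval's identity, $\int Y\,\mathrm dx\le C(1+|\zeta|^2)\sum m|\hat\pi|^2$. Hence $\lambda|b|\le C\sum m|\hat\pi|^2$.

Finally, take $q=\Gamma_\epsilon\pi(x)$ in \eqref{eq:rest} and integrate. By Lemma~\ref{lem:spec} with $j=1$,
\[
\frac{c\epsilon}\theta\sum m|\hat\pi|^2\le(\pi-\tilde T\pi,\pi-\Gamma_\epsilon\pi)\le\lambda\,(\pi-\Gamma_\epsilon\pi,Q^\pi)\le C\lambda\epsilon .
\]
Combining the two bounds and cancelling $\lambda$ gives $|b|\le C\theta$.
\end{proof}

\begin{remark}
The proxy itself does fall. If there is a switching surface, the estimate $E_{\pi^*}(r)\asymp1/r$ gives $K(\pi^*)\asymp s$, while the $\epsilon$-optimal policy $\Gamma_{c\epsilon}\pi^*$ has $K\le Cs^4\epsilon^{-3/2}$. For $s\ll\sqrt\epsilon\ll1$, a global minimiser thus divides $K$ by at least $c(\sqrt\epsilon/s)^3$, while its regret differs from that of $\pi^*$ by a factor $1+O(\epsilon+\sigma\sqrt\epsilon)$.
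\end{remark}

\section{Considerations on Unknown Noise}
The field $v$ depends on $\Sigma$, whereas LRPG is meant for unknown noise. One may ask whether some other method could secure a gain of order $\sqrt\epsilon$ without this information. It cannot, even if the variance is known at every state up to an arbitrarily small relative error.

\begin{proposition}\label{prop:unknown}
Let Assumption~\ref{as} hold and let $\xi$ be bounded. For every $\eta\in(0,1)$ there is a smooth $a:X\to[1-\eta,1+\eta]$ such that the kernel $T'_\sigma$ with $\sqrt a\,A$ in place of $A$ has the same kink measure and has $\Lambda'\le\eta$. If no state has three optimal actions, one can take $\Lambda'=0$.
\end{proposition}
\begin{proof}
Let $O_{uw}$ be the open set where $\nabla g_{uw}\ne0$ and both $u$ and $w$ are strictly better than all other actions. These sets are disjoint. Each $O_{uw}$ meets no switching surface other than $S_{uw}$, and contains all of $S_{uw}$ except the triple ties, which have zero surface measure. Choose smooth cut-offs $\chi_{uw}:X\to[0,1]$ with compact support in $O_{uw}$, and set
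\[
a:=1+\sum_{u<w}\chi_{uw}\,\frac{H_u-H_w}{\nabla g_{uw}^\top\Sigma\nabla g_{uw}}\;\delta\sin(g_{uw}/\delta).
\]
For small $\delta$ we have $|a-1|\le\eta$. Since $a=1$ on all switching surfaces, $\nu$ and $W^{\pi^*}$ are unchanged. On $S_{uw}\cap O_{uw}$ both $a-1$ and $g_{uw}$ vanish, so the new operator $L'$ satisfies
\[
(L'-L)(d^*g_{uw})=d^*\,\nabla a^\top\Sigma\nabla g_{uw}=d^*\chi_{uw}(H_u-H_w)
\]
there. Hence $H'_u-H'_w=(1-\chi_{uw})(H_u-H_w)$ almost everywhere on $S_{uw}$. Choosing $\chi_{uw}=1$ on most of $S_{uw}$ makes $\Lambda'\le\eta$. Without triple ties, we can take $\chi_{uw}=1$ on all of it.
\end{proof}

By Theorem~\ref{thm:sqrt}, no $\epsilon$-optimal policy has a regret against $T'_\sigma$ that is below that of $\pi^*$ by more than $\sigma^2\big(\eta\sqrt{2\epsilon}+C_\eta(\epsilon+\sigma\sqrt\epsilon)\big)$. The gain that can be guaranteed over any uniform neighbourhood of $\Sigma$ is therefore $o(\sigma^2\sqrt\epsilon)$ as $\epsilon,\sigma\to0$.

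\section{Examples}\label{sec:ex}
In both examples $n=1$, $A=1$, $U=\{0,1\}$, and $\eta>0$ is small.

\paragraph{Example 1: the cube root is sharp} Let $\gamma=0$, $\mu_0=1$, $R_0=0$ and $R_1=\eta^2-q$, where $q$ is a fixed smooth function that equals $x^2$ near $0$ and is positive elsewhere. Then $\nu=\eta(\delta_{-\eta}+\delta_\eta)$, so $N\equiv2\eta$. The policy that always plays $0$ has $\rho=0$ and $\ell=\frac43\eta^3$. The data are bounded uniformly in $\eta$, so taking $\sigma\ll\eta\to0$ shows that the exponent $1/3$ in Theorem~\ref{thm:cons} cannot be increased. For fixed $\eta$, Assumption~\ref{as} holds and \eqref{eq:H} gives $\Lambda^2=1/\eta>0$.

\paragraph{Example 2: the proxy can choose the wrong route} When there are many optimal policies, minimising $K$ can fail at leading order, because $K$ counts switches while $\nu$ weighs them by their steepness. Let $\gamma=\frac12$, and choose the reward so that $Q_0^*=0$ and $Q_1^*=g$. Here $g$ vanishes on a closed arc $I$ and is negative just outside it. It has exactly two other zeros, with $|g'(z_0)|=1$ and $|g'(z_1)|=\eta$. Thus $\nu=\frac12\delta_{z_0}+\frac\eta2\delta_{z_1}$.

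Take smooth densities $p_0,p_1,p_2$ that vanish on $I$ and whose values at $(z_0,z_1)$ are $(1,0)$, $(0,2)$ and $(0,0)$. Let $P(\cdot\mid x,u)=\chi(x)p_u+(1-\chi(x))p_2$, for a cut-off $\chi$ supported in $I$. Choose $\mu_0$ with $\int\chi\mu_0=\frac12$ and $\mu_0(z_0)=\mu_0(z_1)=\eta$.

Optimal policies are arbitrary on $I$, where $d^\pi=\mu_0$. With $\alpha:=2\int\chi\mu_0\pi_1\in[0,1]$, they satisfy
\[
d^\pi(z_0)=\eta+\frac{1-\alpha}4,\qquad d^\pi(z_1)=\eta+\frac\alpha2,\qquad N(\pi)=\frac{1-\alpha}8+O(\eta).
\]
For fixed $\eta$, the jump at $z_i$ contributes $c_ks\,d^\pi(z_i)+O(s^2)$ to $K$, where $c_k>0$ depends only on $k$. Therefore $K(\pi)\ge c_ks\big(2\eta+\frac{1+\alpha}4\big)-O(s^2)$. The policy that plays $0$ on $I$ has no other jumps, and attains this bound with $\alpha=0$ up to $O(s^2)$. Every minimiser of $K$ among optimal policies thus has $\alpha=O(s)$.

By Theorem~\ref{thm:cons}, for small $s$ and $\sigma$ such a minimiser has regret about $\sigma^2/8$, whereas $\alpha=1$ gives $\kappa_\sigma(0)=O(\eta\sigma^2)$. The ratio is unbounded as $\eta\to0$. Using $R^\nu$ as the secondary cost selects the right route.

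\section{Discussion}
\paragraph{Interpretation} A tolerance on the return can be spent in three ways. Steering away from the kinks of $V^*$ changes the regret at leading order, and is a standard lexicographic problem with the Markov cost $R^\nu$. Displacing the switching surfaces gains $\sigma^2\Lambda\sqrt{2\epsilon}$, but requires accurate knowledge of the noise. Smoothing them as LRPG does gains only lower-order terms when the design kernel is narrow. The first option needs little information: the measure $M$ does not depend on the noise, and if $\Sigma$ is known up to a constant factor in the semidefinite order, then so is $N$.

\paragraph{Shortcomings} The results concern memoryless policies, finitely many actions and zero-mean noise that is small compared with the scale on which the model varies. Our constants can grow with the dimension and the horizon, and they degenerate as transitions become deterministic. The experiments of \citet{jarne}, on grid worlds and nearly deterministic control tasks, lie outside this regime, and our results do not contradict the gains reported there. They suggest that such gains rely on features excluded here, such as large noise or singular dynamics. Theorem~\ref{thm:lrpg} does not treat restricted policy classes or the critic-based objective $K_D$ of that paper, although the lower bounds of Theorems~\ref{thm:cons} and~\ref{thm:sqrt} apply to any policy these produce. We have not addressed the estimation of $R^\nu$ from samples.

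\end{document}
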